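# Contraction by Noisy Output Feedback for Plants with Additive Inputs: Linear Controllers Suffice and Existence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when output feedback can make a nonlinear system contracting and Lipschitz. We consider globally Lipschitz discrete-time plants in which the control enters through a constant matrix and arbitrary disturbances are added to every state and measurement. Any incremental gain achieved by a causal controller with a Lipschitz closed loop is achieved, to arbitrary accuracy, by a finite-order periodic *linear* controller with a contracting closed loop. Any piecewise smooth time-invariant controller that makes the loop contracting can be replaced by a linear time-invariant one, with no increase in order, contraction rate or gain. Nevertheless, it is undecidable whether some causal, possibly time-varying, controller gives a Lipschitz closed loop. This holds for ReLU or tanh network plants of fixed size that have both a deadbeat state feedback and a deadbeat observer. Finally, for some smooth plants of this kind, no smooth direct parameterization covers all contracting time-invariant controllers, whatever order is allowed.

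## I. Introduction

Contraction [1] and Lipschitz bounds are attractive specifications for learning-based control, since they apply to every trajectory, including those not seen in training. Revay, Wang and Manchester [2] introduced recurrent equilibrium networks (RENs), which meet these specifications for every value of an unconstrained parameter vector. They used RENs to construct contracting observers for *nonlinear* plants and Youla parameters for *linear* plants. For linear plants, the Youla architecture generates all controllers with a contracting and Lipschitz closed loop [3].

The natural next goal is to combine the two constructions and learn over all such controllers for a partially observed nonlinear plant [4], [5]. This raises three questions: which plants admit such a controller, what a nonlinear controller gains, and whether the controllers can be directly parameterized.

We address these questions for plants with additive control and additive process and measurement noise.

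1. *Linear controllers suffice.* Periodic linear controllers approach the best incremental gain of all causal controllers (Theorem 1). Linear time-invariant (LTI) controllers match every piecewise smooth time-invariant controller with a contracting closed loop, including ReLU and tanh RENs (Theorem 2).
2. *Existence is undecidable.* No algorithm decides whether some causal controller gives a Lipschitz closed loop, even when the state-feedback and observer problems have explicit deadbeat solutions (Theorem 3). Thus the separation principle fails, and no decidable coupling condition repairs it exactly.
3. *Smooth direct parameterizations cannot be complete.* The smooth time-invariant controllers that make a loop contracting can fall into arbitrarily many components, which extra controller states do not join (Theorem 4).

### A. Separation Principles and Youla Parameterizations

Separation principles based on contraction establish convergence of observer-based loops [6]–[8], and a parameterization of locally exponentially stabilizing controllers appears in [9].

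The closest work is that of Barbara, Wang, Megretski and Manchester [5]. They show by example that an observer-based architecture for a nonlinear plant can lose incremental stability under disturbances, and prove that it retains a weaker "d-tube" property. Their example concerns one architecture, whereas Theorems 1 and 3 concern all causal controllers.

### B. Linear versus Nonlinear Control

For linear plants, nonlinear time-varying control does not improve the optimal $\ell_2$ gain [10]. Linearization has been used to prove related statements for differentiable controllers [11]. The relation between incremental gain and the gains of linearizations is also classical; see [12].

Our starting point is that measurement noise lets the plant and the controller be linearized along *independently chosen* trajectories. This carries the conclusion to nonlinear plants. Further arguments are needed to obtain finite order and, for nonsmooth controllers, time invariance.

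### C. Decidability and Connectedness

Stability of saturated linear systems is undecidable [13], as are several problems about products of matrices [14]–[16]. In [13], the trajectories of the system simulate a Turing machine. Our plants, in contrast, are all stabilized in the ordinary sense by an explicit deadbeat output feedback. The undecidability comes entirely from the incremental specification.

For linear plants, the full-order stabilizing controllers form at most two components, which are related by a change of coordinates [17]. Exponentially many components can occur for static decentralized controllers [18]. Theorem 4 restricts neither the order nor the sparsity of the controller.

### D. Structure of this Paper

Section II formulates the problem and Section III reduces it to linear control. Section IV proves undecidability, and Section V treats clocks and direct parameterizations. The longer proofs are in the Appendix.

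### E. Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_T^2=\sum_{t=0}^T|x_t|^2$. The $\ell_2$ norm and its induced operator norm are both written $\|\cdot\|$. The operation $\mathrm{abs}(\cdot)$ and inequalities between vectors are entrywise. The all-ones vector is $\mathbf 1$, the standard basis vectors are $\mathbf e_i$, and $\rho$ is the spectral radius.

## II. Contracting and Lipschitz Closed Loops

We consider plants

$$
\begin{aligned}
x_{t+1}&=f(x_t)+Bu_t+w_t,\\
y_t&=h(x_t)+v_t,\\
z_t&=g(x_t)+Du_t,
\end{aligned}\tag{1}
$$

with state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^m$, measurement $y_t\in\mathbb R^p$ and performance output $z_t$. The maps $f,h,g$ are globally Lipschitz. The disturbance $d=(w,v)$ is an arbitrary sequence, and we write $s=(x,u)$. For linear $f$ and $h$, this is the disturbance model of [3].

A *controller* is any causal map $\mathcal K:y\mapsto u$. It may vary with time and have infinite memory, and no regularity is assumed.

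**Definition 1.** A controller is *admissible* if there is a $\Gamma<\infty$ such that the closed-loop responses from $x_0=0$ satisfy

$$
\|s-s'\|_T\le\Gamma\|d-d'\|_T\qquad\text{for all } d,d',T.
$$

The least such constant is $\Gamma(\mathcal K)$. The least constant with $z$ in place of $s$ is $\gamma(\mathcal K)$. The plant is *incrementally stabilizable* if it has an admissible controller.

We also consider finite-order controllers

$$
\xi_{t+1}=\varphi_t(\xi_t,y_t),\qquad u_t=\psi_t(\xi_t,y_t),\tag{2}
$$

for which the closed-loop state is $\chi=(x,\xi)$.

**Definition 2.** The loop (1), (2) is *contracting* with overshoot $\kappa$ and rate $\alpha\in(0,1)$ if, for every $d$, any two solutions started at any time $\tau$ satisfy

$$
|\chi_t-\chi'_t|\le\kappa\alpha^{t-\tau}|\chi_\tau-\chi'_\tau|,\qquad t\ge\tau .
$$

Let $\mathcal J_0$ be the set of Jacobians of $(f,h,g)$ at its points of differentiability. Its closed convex hull $\mathcal J$ is compact. The associated *linear inclusion* is

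$$
\begin{aligned}
x_{t+1}&=A_tx_t+Bu_t+w_t,\\
y_t&=C_tx_t+v_t,\\
z_t&=E_tx_t+Du_t,
\end{aligned}\tag{3}
$$

where the sequence $J_t=(A_t,C_t,E_t)\in\mathcal J$ is arbitrary and unknown to the controller.

**Lemma 1.** *Fix a linear controller.*

1. *The difference of two closed-loop solutions of (1) is a closed-loop solution of (3) for some sequence in $\mathcal J$.*
2. *Fix an initial state, a disturbance and a finite horizon. An upper bound on a seminorm of the closed-loop solution of (3) that holds for all sequences in $\mathcal J_0$ holds for all sequences in $\mathcal J$.*

*Proof.* The Jacobians of any mollification of $(f,h,g)$ lie in $\mathcal J$. Integrating along a segment and passing to the limit shows that the increment of $(f,h,g)$ from $x'$ to $x$ equals $J(x-x')$ for some $J\in\mathcal J$. This proves 1).

For 2), note that $x_t$ does not depend on $J_t$. When the other matrices are fixed, the whole solution is therefore an affine function of $J_t$. Apply convexity and continuity at each time in turn. ∎

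## III. Linear Controllers Suffice

### A. Arbitrary Causal Controllers

**Theorem 1.** *Let $\mathcal K$ be an admissible controller for (1).*

1. *There is a causal linear controller $K$ such that, for every sequence in $\mathcal J$, its loop with (3) has $\ell_2$ gain at most $\Gamma(\mathcal K)$ from $d$ to $s$ and at most $\gamma(\mathcal K)$ from $d$ to $z$. In particular, $K$ is admissible for (1) and $\gamma(K)\le\gamma(\mathcal K)$.*
2. *For every $\varepsilon>0$ there is an admissible finite-order periodic linear controller $K_\varepsilon$ with $\gamma(K_\varepsilon)\le\gamma(\mathcal K)+\varepsilon$. It makes (3) uniformly exponentially stable, and hence makes (1) contracting.*

*Consequently, (1) is incrementally stabilizable if and only if a finite-order periodic linear controller makes (3) uniformly exponentially stable.*

The proof is in Appendix A. Any state sequence can be paired with any measurement sequence by a suitable choice of noise. A single derivative of the controller must therefore work for every sequence of plant Jacobians.

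**Example 1.** Consider the scalar plant

$$
x_{t+1}=f(x_t)+u_t+w_t,\qquad y_t=x_t+v_t,
$$

and let $[a,b]$ be the closed convex hull of the slopes of $f$. The state feedback $u=-f(x)$ and the observer $\hat x_{t+1}=f(y_t)+u_t$ are both deadbeat. Yet the plant is incrementally stabilizable if and only if $b-a<2$.

For sufficiency, take $u=-\frac{a+b}{2}y$. For necessity, close the loop around (3) with any linear controller, apply a unit impulse $w_0$, and draw the $A_t$ independently and uniformly from $\{a,b\}$. Since $(x_t,u_t)$ is independent of $A_t$, we have $\mathbb E|x_{t+1}|\ge\frac{b-a}{2}\mathbb E|x_t|$. If $b-a\ge2$, no uniform $\ell_2$ bound holds, and Theorem 1 rules out every causal controller.

**Remark 1.** In general the proof uses large disturbances. Suppose, however, that $f,h,g$ are positively homogeneous, as for ReLU networks without biases, and that $\mathcal K(0)=0$. Then the sequences $\bar x,\bar y$ in Appendix A can be taken arbitrarily small, because scaling $\bar x$ does not change the Jacobians. In this case Theorem 1 holds even if the bounds on $\mathcal K$ are assumed only for $\sup_t|d_t|\le\delta$, for any fixed $\delta>0$.

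### B. Time-Invariant Controllers

A map is *piecewise $C^1$* if it is continuous and, near each point, is a selection from finitely many $C^1$ maps, called its pieces. ReLU and tanh RENs satisfying the well-posedness condition of [2] have this property.

**Theorem 2.** *Suppose that a time-invariant piecewise $C^1$ controller (2) makes (1) contracting with constants $\kappa,\alpha$. Let $\gamma\le\infty$ be a Lipschitz bound for $d\mapsto z$ that is valid from every initial state. Then an LTI controller of no larger order achieves the same $\kappa$, $\alpha$ and $\gamma$, both for (3) and for (1). It is the reachable part of the linearization of one piece of $(\varphi,\psi)$ at the closed-loop equilibrium for $d=0$.*

The proof is in Appendix B. The difficulty is that the equilibrium may lie on a kink, where the active piece can change at every step. We construct a sum of growing exponentials that keeps the controller's directional derivative on one piece for all time.

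**Remark 2.** Theorems 1 and 2 concern worst-case incremental performance. Nonlinear controllers can still improve average costs or handle constraints, as in the control example of [2].

## IV. Undecidability of Incremental Stabilization

Fix one of the two scalar nonlinearities

$$
\sigma(x)=2\,\mathrm{ReLU}(x)-x\qquad\text{or}\qquad\sigma(x)=2\tanh(x)-x,
$$

applied entrywise, and consider

$$
x_{t+1}=W_x\sigma(x_t)+Bu_t+w_t,\qquad y_t=W_y\sigma(x_t)+v_t.\tag{4}
$$

This plant has the REN structure, with a single explicit layer. The output $z$ plays no role from now on. For either choice of $\sigma$, the inclusion (3) is obtained by replacing $\sigma(x_t)$ with $\Sigma_tx_t$, where $\Sigma_t$ is any diagonal matrix with entries in $[-1,1]$.

### A. Plants that Encode Matrix Products

Let $P_1,\dots,P_r$ be nonnegative $N\times N$ matrices, and let $\beta$ be their largest entry. The plant has states $a,b^1,\dots,b^r,c,e\in\mathbb R^N$ and $q^1,\dots,q^r\in\mathbb R$. With the disturbances omitted, its equations are

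$$
\begin{aligned}
b^j_{t+1}&=u^j_t\quad(j<r), &
b^r_{t+1}&=\sigma(a_t)-\textstyle\sum_{j<r}u^j_t,\\
c_{t+1}&=\textstyle\sum_jP_j\sigma(b^j_t), &
q^i_{t+1}&=\textstyle\sum_{j\ne i}\mathbf 1^\top\sigma(b^j_t),\\
e_{t+1}&=\sigma(c_t)+\beta\big(\sigma(q^r_t)+u^e_t\big)\mathbf 1, &
a_{t+1}&=\sigma(e_t)+u^a_t,\\
y^a_t&=\sigma(a_t), &
y^i_t&=\sigma(q^i_t)-\sigma(q^r_t)\quad(i<r).
\end{aligned}\tag{5}
$$

A perturbation circulates through the four layers $a\to b\to(c,q)\to e\to a$. The controller divides it among $r$ branches, and branch $j$ multiplies its share by $P_j$. The variable $q^i$ records how much was *not* sent to branch $i$. The controller must feed back an affine combination of the $q^i$, and this penalty removes any benefit from using several branches at once.

**Proposition 1.** *The plant (5) has the following properties.*

1. *It has a Lipschitz state feedback and a Lipschitz observer, each of which forgets its initial condition in four steps. The observer reproduces every noise-free plant trajectory. Their combination is deadbeat when $d=0$ and has finite non-incremental $\ell_2$ gain.*
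2. *It is incrementally stabilizable if and only if some product $P_{i_l}\cdots P_{i_1}$ has spectral radius less than one.*
3. *If $\mathcal K$ is admissible, such a product exists with $l\le N^2\Gamma(\mathcal K)^2+1$.*

The proof is in Appendix C. It rests on the next lemma, which shows that controller memory cannot evade the penalty.

Given a causal linear controller, let $k_t^i$, for $i<r$, be the coefficient of $y^i_t$ in $u^e_t$. Define

$$
k^r_t=1-\sum_{i<r}k^i_t,\qquad
\theta^i_t=\frac{|k^i_t|}{\sum_j|k^j_t|},\qquad
P(\theta)=\sum_i\theta^iP_i.\tag{6}
$$

The denominator is at least one, so $\theta_t$ is a probability vector and $\theta_t^i\le|k_t^i|$.

**Lemma 2.** *Suppose a causal linear controller gives gain at most $\Gamma$ from $d$ to $s$ for every sequence in the inclusion of (5). Then*

$$
\sum_{l\ge1}\big|P(\theta_{4l-1})\cdots P(\theta_7)P(\theta_3)\mathbf 1\big|^2\le N\Gamma^2.\tag{7}
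$$

*In particular, if the controller is LTI, then $\theta_t=\theta$ is constant and $\rho(P(\theta))<1$.*

### B. The Decision Problem

**Theorem 3.** *For either choice of $\sigma$, there are fixed dimensions $n,m,p$ for which the following hold for plants (4) with rational $W_x,B,W_y$.*

1. *No algorithm decides incremental stabilizability, even among plants with property 1) of Proposition 1.*
2. *No computable function of the plant data bounds $\inf_{\mathcal K}\Gamma(\mathcal K)$ on the incrementally stabilizable plants.*
3. *The incrementally stabilizable plants are recursively enumerable.*

The proof is in Appendix D. By Theorem 1, statement 1) is unchanged if we ask for a finite-order periodic linear controller with a contracting and Lipschitz closed loop.

Feasibility of a finite system of rational polynomial inequalities is decidable. Hence no finite system of linear or bilinear matrix inequalities, computed from the plant data, characterizes incremental stabilizability.

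**Remark 3.** The theorem concerns the exact stability threshold. The negative instances in the proof become stabilizable when the $P_j$ are multiplied by any factor in $(0,1)$. We do not claim that tests with a tolerance are impossible.

## V. Clocks and Direct Parameterizations

Periodic compensation is known to help in some robust control problems for linear plants [19]. Here a clock can achieve something that no piecewise smooth time-invariant controller can.

**Example 2.** Take (5) with $P_1=\mathrm{diag}(2,0)$ and $P_2=\mathrm{diag}(0,2)$. Since $P_2P_1=0$, a periodic linear controller makes the loop contracting. However, $\rho(P(\theta))=2\max(\theta^1,\theta^2)\ge1$ for every $\theta$. By Theorem 2 and Lemma 2, no time-invariant piecewise $C^1$ controller of any order does so.

A direct parameterization in the sense of [2] has a whole Euclidean space as its parameter set. We need only that this set is connected.

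**Definition 3.** A *smooth contracting family* is a family of time-invariant controllers $(\varphi_\nu,\psi_\nu)$ of a common order, indexed by a connected metric space, each of which makes the loop contracting. The maps and their Jacobians in $(\xi,y)$ are required to be jointly continuous in $(\nu,\xi,y)$. The family *realizes* $\mathcal K$ if some member has input-output map $\mathcal K$ from some initial state.

**Theorem 4.** *Let $\sigma(x)=2\tanh(x)-x$ and $r\ge2$. There are a plant (5) and $r$ static linear controllers, each making the loop contracting, such that every smooth contracting family, of any order, realizes at most one of them.*

The proof is in Appendix E. Thus a continuous search through smooth contracting controllers cannot pass from one of these controllers to another, however many states or neurons it uses.

## VI. Conclusions

For Lipschitz plants with additive control and noise, optimizing the incremental gain over all causal controllers is a problem of robust linear control. Its feasibility is undecidable, even given ideal solutions of the state-feedback and observer problems. For some smooth plants, no smooth direct parameterization contains all contracting controllers. These results explain why a general nonlinear Youla theory needs a weaker specification, such as that of [5].

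Two questions remain open. One is whether existence is decidable when the controller must be time-invariant and the full closed-loop state must contract. The other is the characterization for plants in which the control enters nonlinearly.

## Appendix

### A. Proof of Theorem 1

Write $\Gamma=\Gamma(\mathcal K)$ and $\gamma=\gamma(\mathcal K)$.

*Step 1: Linearization.* Given $y$, let $u=\mathcal Ky$, let $x$ solve (1) with $w=0$, and set $v_t=y_t-h(x_t)$. This is the closed-loop response to $(0,v)$. For two choices of $y$, admissibility and the Lipschitz property of the plant give

$$
\|\Delta u\|_t\le\Gamma\|\Delta v\|_t\le\Gamma\big(\|\Delta y\|_t+c_t\|\Delta u\|_{t-1}\big),
$$

where $c_t$ is finite and the last term is absent at $t=0$. By induction, $\mathcal K$ is Lipschitz on each horizon $[0,t]$, with some constant $L_t$.

Fix $T$. By Rademacher's theorem, the restriction of $\mathcal K$ to $[0,T]$ is differentiable at some $\bar y$. Its derivative $K^T$ is block lower triangular. Put $\bar u=\mathcal K\bar y$.

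Let $\bar x_0=0$, and let $\bar x_1,\bar x_2,\dots$ be any points of differentiability of $(f,h,g)$. The disturbance

$$
\bar w_t=\bar x_{t+1}-f(\bar x_t)-B\bar u_t,\qquad \bar v_t=\bar y_t-h(\bar x_t)\tag{8}
$$

produces the trajectory $(\bar x,\bar u,\bar y)$. By the chain rule, the derivative of the closed-loop map at this disturbance is the loop of $K^T$ with (3), where $J_t$ is the Jacobian at $\bar x_t$. The matrix $J_0$ is irrelevant because $x_0$ is fixed.

This derivative obeys the bounds $\Gamma$ and $\gamma$. They therefore hold on $[0,T]$ for all sequences in $\mathcal J_0$, and by Lemma 1 for all sequences in $\mathcal J$.

The restriction of $K^T$ to $[0,t]$ has norm at most $L_t$, so a subsequence of the $K^T$ converges entrywise to a causal linear $K$. On a fixed horizon the closed loop is polynomial in the controller entries, so both bounds pass to $K$. Together with Lemma 1, this proves 1).

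*Step 2: Youla coordinates.* Fix a nominal $(A^\circ,C^\circ,E^\circ)\in\mathcal J$, and let $\Phi:d\mapsto s$ be its bounded closed-loop map with $K$.

An impulse $w_0$ can set $x_1$ to any value, and the response tends to zero. Thus $(A^\circ,B)$ is stabilizable. If $x_1$ is unobservable, then $y=0$ and $u=0$, so $(C^\circ,A^\circ)$ is detectable. Choose $F,L$ with $A^\circ+BF$ and $A^\circ-LC^\circ$ Schur, and consider the controllers

$$
\begin{aligned}
\hat x_{t+1}&=A^\circ\hat x_t+Bu_t+L\tilde y_t,\qquad \hat x_0=0,\\
\tilde y&=y-C^\circ\hat x,\qquad u=F\hat x+Q\tilde y.
\end{aligned}\tag{9}
$$

If $u=Ky$, then $(\hat x,u)$ is the nominal response to $d=(L\tilde y,\tilde y)$. Hence, as in [3], $K$ has the form (9) with the bounded causal parameter

$$
Q=\begin{bmatrix}-F&I\end{bmatrix}\Phi\begin{bmatrix}L\\ I\end{bmatrix}.
$$

For any linear $Q$, the nominal closed loop is $\Phi(Q)=T_0+T_1QT_2$. The $T_i$ are fixed LTI systems with exponentially decaying impulse responses.

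For a sequence in $\mathcal J$, define block diagonal operators $\Theta$ and $Z$ by

$$
\Theta_t(x,u)=\big((A_t-A^\circ)x,\,(C_t-C^\circ)x\big),\qquad Z_t(x,u)=E_tx+Du.
$$

Their norms have a bound $M$ that is independent of the sequence. The loop with (3) is

$$
s=\Psi d,\qquad z=Z\Psi d,\qquad \Psi=\Phi(I-\Theta\Phi)^{-1}.
$$

The inverse exists as a causal matrix because $\Theta\Phi$ is strictly causal. Moreover, $(I-\Theta\Phi)^{-1}=I+\Theta\Psi$ and $(I-\Phi\Theta)^{-1}=I+\Psi\Theta$.

We will use the following estimate twice. If $X,R$ are bounded and causal, $M\|R\|\le\frac12$, and $\Psi=X+R(I+\Theta\Psi)$, then

$$
\|\Psi-X\|\le2\|R\|\,(1+M\|X\|).\tag{10}
$$

To see this, take norms on a finite horizon, rearrange, and let the horizon grow.

*Step 3: Exponential memory.* For a causal matrix $X$ and $\lambda\in(0,1)$, let $X^\lambda$ have entries $\lambda^{t-\tau}X_{t\tau}$. This operation preserves products and fixes block diagonal matrices. It does not increase norms, since it averages the unitary conjugates of $X$ by $\mathrm{diag}(e^{\mathrm i\omega t})$ against the Poisson kernel.

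Thus $\Psi^\lambda=\Phi^\lambda(I-\Theta\Phi^\lambda)^{-1}$ satisfies $\|\Psi^\lambda\|\le\Gamma$ and $\|Z\Psi^\lambda\|\le\gamma$. The closed loop $\Psi'$ for the parameter $Q^\lambda$ satisfies

$$
\Psi'-\Psi^\lambda=(I+\Psi^\lambda\Theta)\big(\Phi(Q^\lambda)-\Phi^\lambda\big)(I+\Theta\Psi').
$$

As $\lambda\to1$, each $T_i^\lambda$ tends to $T_i$ in norm, so the middle factor tends to zero. By (10), we can fix $\lambda$ such that $Q_1=Q^\lambda$ achieves the bounds $\Gamma+1$ and $\gamma+\varepsilon/3$ for every sequence in $\mathcal J$. Its entries satisfy $|(Q_1)_{t\tau}|\le\|Q\|\lambda^{t-\tau}$.

*Step 4: Periodic approximation.* Fix a window length $\ell$ and a tolerance $\delta>0$. For $t\ge\ell$, let $\varrho_t=((Q_1)_{t,t-k})_{0\le k<\ell}$. By compactness, there are positive multiples $t_1<t_2$ of $\ell$ with

$$
|\varrho_{t_1+j}-\varrho_{t_2+j}|\le\delta,\qquad 0\le j<\ell.
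$$

Let $Q_2$ be the periodic finite impulse response filter whose $\ell$ coefficients at time $t$ are $\varrho_{t_1+(t\bmod(t_2-t_1))}$. Its compression to any time interval of length at most $\ell$ is entrywise within $\delta$ of a compression of $Q_1$. From now on, $\Phi$ and $\Psi$ refer to $Q_2$.

Compression to an interval $\mathcal I$ preserves products of causal matrices, and the $T_i$ are time-invariant. Therefore $\Psi_{\mathcal I}$ is a polynomial in $(Q_2)_{\mathcal I}$ and $(J_t)_{t\in\mathcal I}$, and this polynomial depends only on the length of $\mathcal I$. By uniform continuity, we can choose $\delta$, depending on $\ell$, such that

$$
\|\Psi_{\mathcal I}\|\le\Gamma+2,\qquad\|(Z\Psi)_{\mathcal I}\|\le\gamma+2\varepsilon/3\tag{11}
$$

for every sequence in $\mathcal J$ and every interval of length at most $\ell$.

The entries of $Q_2$ obey the same decay bound as those of $Q_1$. Hence $|\Phi_{t\tau}|\le c\mu^{t-\tau}$, where $c$ and $\mu<1$ do not depend on $\ell$ or $\delta$.

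*Step 5: From windows to the infinite horizon.* For integers $j>-\ell$, let $\Pi_j$ project onto the nonnegative times in $[j,j+\ell)$, and let $\Pi_{<j}$ project onto the times before $j$. Then $\sum_j\Pi_j=\ell I$. Put

$$
X=\frac1\ell\sum_j\Pi_j\Psi\Pi_j,\qquad
R=\frac1\ell\sum_j\Pi_j(I+\Psi\Theta)\Pi_j\Phi\Pi_{<j}.
$$

Grouping $j$ by its residue modulo $\ell$ writes $X$ as an average of block diagonal matrices. So (11) gives $\|X\|\le\Gamma+2$ and $\|ZX\|\le\gamma+2\varepsilon/3$.

By causality and the identity $\Psi(I-\Theta\Phi)=\Phi$,

$$
\Pi_j\Psi\Pi_j(I-\Theta\Phi)=\Pi_j\Phi-\Pi_j(I+\Psi\Theta)\Pi_j\Phi\Pi_{<j}.
$$

Summing gives $X(I-\Theta\Phi)=\Phi-R$, that is, $\Psi=X+R(I+\Theta\Psi)$.

Each time belongs to $\ell$ windows. The Cauchy–Schwarz inequality and (11) therefore give

$$
\|Rd\|^2\le\frac{(1+M(\Gamma+2))^2}{\ell}\sum_j\|\Pi_j\Phi\Pi_{<j}d\|^2 .
$$

The decay of $\Phi$ gives

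$$
\|\Pi_j\Phi\Pi_{<j}d\|\le\frac{c}{\sqrt{1-\mu^2}}\sum_{\tau<j}\mu^{j-\tau}|d_\tau| .
$$

By Young's convolution inequality, $\|R\|=O(\ell^{-1/2})$ uniformly over sequences in $\mathcal J$. For large $\ell$, (10) now shows that $\Psi$ is uniformly bounded and that $\|Z\Psi\|\le\gamma+\varepsilon$.

*Step 6: Contraction.* Realize (9) with $Q=Q_2$ by storing $\hat x$ and the last $\ell-1$ innovations. The nominal loop is uniformly exponentially stable, being a cascade of the observer error, a finite buffer and the state-feedback dynamics.

Start the loop with (3) from $\chi_\tau$ with $d=0$, and let $s^\circ$ be the nominal free response. Extend all signals by zero before $\tau$. Then $s=s^\circ+\Phi\Theta s$, so $s=(I+\Psi\Theta)s^\circ$.

The full state is the nominal response to $\chi_\tau$ and the disturbance $\Theta s$. Hence

$$
V_\tau:=\sum_{t\ge\tau}|\chi_t|^2\le M'|\chi_\tau|^2
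$$

for a uniform constant $M'>1$. Applying this at every time gives $V_{t+1}\le(1-1/M')V_t$, which proves uniform exponential stability. Lemma 1 transfers stability and the gain bounds to (1), proving 2).

Finally, uniform exponential stability of (3) implies a uniform $\ell_2$ gain, and so admissibility by Lemma 1. This gives the converse in the last assertion. ∎

### B. Proof of Theorem 2

For $d=0$, some iterate of the closed-loop map is a strict contraction, so the loop has a unique equilibrium $(x^*,\xi^*)$. Put $y^*=h(x^*)$ and $u^*=\psi(\xi^*,y^*)$.

A piecewise $C^1$ map is locally Lipschitz and directionally differentiable. Its directional derivative at a point is a Lipschitz continuous selection from the Jacobians of its pieces [20, Ch. 4]. Let $H=(\varphi',\psi')$ be this derivative for the controller at $(\xi^*,y^*)$. We regard $H$ itself as a piecewise linear controller.

*Step 1: The controller $H$ inherits the bounds.* Take any points of differentiability $\bar x_0,\bar x_1,\dots$, and use (8) with $\bar u_t=u^*$ and $\bar y_t=y^*$. The plant then follows $\bar x$ while the controller stays at $\xi^*$.

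Perturb the initial state and the disturbance by $\delta$ times fixed directions, subtract the unperturbed solution, divide by $\delta$, and let $\delta\downarrow0$. On each finite horizon, the limit solves the loop of $H$ with (3). Applying this to pairs of perturbations shows that this loop has the incremental bounds $\kappa,\alpha,\gamma$ for every fixed sequence in $\mathcal J_0$.

*Step 2: A trajectory on one piece.* Let $H_1,\dots,H_k$ be the linear pieces of $H$. Partition its domain according to the signs, including zero, of all entries of the vectors $(H_i-H_j)\zeta$. Each cell is convex and closed under positive linear combinations.

Within a cell, the relatively closed sets $\{H=H_i\}$ cover the cell and are pairwise equal or disjoint. By connectedness, $H$ equals a single piece on the cell.

Put $b(\epsilon)=(1,\epsilon,\dots,\epsilon^{p-1})^\top$. This ordering of directions by powers of a small parameter is borrowed from lexicographic differentiation [21]. For small $\epsilon>0$, the contraction mapping theorem gives a unique solution of

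$$
X(\epsilon)=\epsilon^p\varphi'\big(X(\epsilon),b(\epsilon)\big).\tag{12}
$$

There are finitely many cells, so we can choose $\epsilon_j\downarrow0$ with all $\zeta_j=(X(\epsilon_j),b(\epsilon_j))$ in one cell. Let $(A_c,B_c,C_c,D_c)$ be the piece on that cell, and let $\mathcal R$ be the reachable subspace of $(A_c,B_c)$. After discarding finitely many terms, $\zeta_j$ is the value at $\epsilon_j$ of the convergent power series

$$
\Big(\sum_{i\ge0}\epsilon^{p(i+1)}A_c^iB_c\,b(\epsilon),\;\; b(\epsilon)\Big).
$$

Its coefficients are exactly the vectors $(0,\mathbf e_l)$ and $(A_c^iB_c\mathbf e_l,0)$. A linear functional that vanishes on every $\zeta_j$ vanishes on all these coefficients. Therefore the $\zeta_j$ span $\mathcal R\times\mathbb R^p$.

Select a basis $\{\zeta_j\}_{j\in S}$ from among them. Its strictly positive combinations form a cone $\mathcal C$ that is open in $\mathcal R\times\mathbb R^p$ and contained in the cell. Define

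$$
(\bar\xi_t,\bar y_t)=\sum_{j\in S}\epsilon_j^{-pt}\zeta_j\in\mathcal C .
$$

By (12) and linearity on the cell, $\varphi'(\bar\xi_t,\bar y_t)=\bar\xi_{t+1}$. So this is a trajectory of $H$. Denote its output by $\bar u$.

*Step 3: The piece inherits the bounds.* In the loop of $H$ with (3), this trajectory is produced by $x_0=0$, $w=-B\bar u$ and $v=\bar y$.

On a finite horizon, consider small perturbations of $x_0$, of $d$, and of $\xi_0$ within $\mathcal R$. They keep $(\xi_t,y_t)$ in $\mathcal C$, because $\mathcal C$ is relatively open and $A_c\mathcal R+\operatorname{im}B_c\subseteq\mathcal R$. The increments thus solve (3) in feedback with $(A_c,B_c,C_c,D_c)$ restricted to $\mathcal R$.

By Step 1 and scaling, this linear loop satisfies the bounds $\kappa,\alpha,\gamma$ for all sequences in $\mathcal J_0$. Use orthonormal coordinates on $\mathcal R$ and apply Lemma 1. ∎

### C. Proofs of Lemma 2 and Proposition 1

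*Proof of Lemma 2.* Apply an impulse $w_0$ that sets $a_1=\mathbf 1$, with no other disturbance. For every sequence $(\Sigma_t)$ we then have $\sum_t|a_t|^2\le N\Gamma^2$. The controller is fixed, so this remains true when the $\Sigma_t$ are chosen randomly and adaptively.

We repeatedly use the inequality

$$
\mathbb E|\epsilon U+V|\ge\mathbb E|U|,\tag{13}
$$

which holds when $\epsilon$ is a fair sign independent of $(U,V)$.

Let $t\equiv1\pmod4$. At times $t,t+1,t+2,t+3$, the *active* layers are $a$, $b$, $(c,q)$ and $e$, respectively. Set $\Sigma$ to zero outside the active layer. All random signs below are new and independent.

*Time $t$.* Give each coordinate $a_{t,l}$ its own fair sign $\epsilon_l$. By (5) and linearity of the controller,

$$
b^j_{t+1,l}=\eta^j_l\,\epsilon_l\,a_{t,l}+\text{terms not involving }\epsilon_l .
$$

The coefficients $\eta_l^j$ are deterministic and satisfy $\sum_j\eta^j_l=1$. Put $\bar b^j=\mathbb E\,\mathrm{abs}(b^j_{t+1})$. Then (13) gives

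$$
\sum_j\bar b^j\ge\mathbb E\,\mathrm{abs}(a_t).
$$

*Time $t+1$.* Choose the signs that turn each $b^j_{t+1}$ into $\mathrm{abs}(b^j_{t+1})$. The next layer has no control input, so $c_{t+2}$ and all $q^i_{t+2}$ are nonnegative. Since $P_i\bar b^j\le\beta(\mathbf 1^\top\bar b^j)\mathbf 1$, every $i$ satisfies

$$
\mathbb E\big[c_{t+2}+\beta q^i_{t+2}\mathbf 1\big]\ge P_i\sum_j\bar b^j\ge P_i\,\mathbb E\,\mathrm{abs}(a_t).\tag{14}
$$

*Time $t+2$.* Use one fair sign $\epsilon$ on all of $c$, and use $\epsilon\operatorname{sign}(k^i_{t+2})$ on $q^i$. Since $y^a_{t+2}=0$,

$$
e_{t+3}=\epsilon\Big(c_{t+2}+\beta\sum_i|k^i_{t+2}|\,q^i_{t+2}\mathbf 1\Big)+\text{terms determined by the past}.
$$

Apply (13), use $|k^i_{t+2}|\ge\theta^i_{t+2}$, and average (14) with the weights $\theta^i_{t+2}$. This gives

$$
\mathbb E\,\mathrm{abs}(e_{t+3})\ge P(\theta_{t+2})\,\mathbb E\,\mathrm{abs}(a_t).
$$

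*Time $t+3$.* Use one fair sign on $e$. This layer is not measured, so $u^a_{t+3}$ does not involve the sign. By (13),

$$
\mathbb E\,\mathrm{abs}(a_{t+4})\ge P(\theta_{t+2})\,\mathbb E\,\mathrm{abs}(a_t).
$$

Iterating and applying Jensen's inequality proves (7). For constant $\theta$, it follows that $P(\theta)^l\mathbf 1\to0$. Since $P(\theta)$ is nonnegative, this means $\rho(P(\theta))<1$. ∎

*Proof of Proposition 1.* For 1), take $u^a=-\sigma(e)$ and set the other controls to zero. For the observer, copy (5) but use $y^a$ in place of $\sigma(\hat a)$. Each choice cuts the four-layer cycle, so initial conditions are forgotten in four steps. Every noise-free plant trajectory solves the observer equations.

Now combine the two by setting $u^a=-\sigma(\hat e)$. After four steps, the estimation error is bounded by a constant times the size of the last four disturbances. The layer $a$ is driven only by $\sigma(e)-\sigma(\hat e)$ and noise, and the remaining layers follow in cascade. Since $\sigma(0)=0$, the loop is deadbeat and has finite gain.

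For necessity in 2) and for 3), let $\mathcal K$ be admissible. By Theorem 1, (7) holds with $\Gamma=\Gamma(\mathcal K)$. Suppose every product of length at most $l$ has spectral radius at least one. Then the entries of each such product sum to at least one, and the same holds for convex combinations of these products. Each of the first $l$ terms in (7) is thus at least $1/N$. It follows that $l\le N^2\Gamma^2$.

For sufficiency in 2), suppose $\rho(P_{i_l}\cdots P_{i_1})<1$. Let $\omega(t)$, for $t\in\mathbb Z$, run periodically through $i_1,\dots,i_l$, holding each index for four steps. With the convention $y^r=0$, use the controller

$$
u^j_t=\begin{cases}y^a_t,&j=\omega(t),\\0,&j\ne\omega(t),\end{cases}\qquad
u^e_t=y_t^{\omega(t-2)},\qquad u^a_t=0.\tag{15}
$$

In the inclusion with $d=0$, we have $b^j_{t+1}=0$ for $j\ne\omega(t)$. Hence $q^{\omega(t)}_{t+2}=0$, and the penalty in $e_{t+3}$ vanishes. Therefore

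$$
\mathrm{abs}(a_{t+4})\le P_{\omega(t)}\,\mathrm{abs}(a_t).
$$

Cyclic shifts of a product have the same spectral radius, so $a$ decays uniformly exponentially. After three steps, the other states are bounded by a constant times the preceding three values of $a$. The inclusion is thus uniformly exponentially stable. By Lemma 1, (15) is admissible and makes the loop contracting. ∎

### D. Proof of Theorem 3

We use the undecidability of strict emptiness for probabilistic automata of fixed size [16]. Precisely, there is an $N$ for which the following problem is undecidable.

> Given rational column-stochastic $N\times N$ matrices $P_1,P_2$, a rational probability vector $\pi$, a vector $\eta\in\{0,1\}^N$ and a rational $\lambda\in(0,1)$, is there a product $U$ of $P_1,P_2$ with $\eta^\top U\pi>\lambda$?

We allow the empty product. This is harmless, since one can add a new non-accepting initial state.

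Adapting the reset construction of [15], let

$$
P_3=\frac{\pi(\mathbf 1-\eta)^\top}{1-\lambda}.
$$

A product without $P_3$ is stochastic and has spectral radius one. Every other product is a cyclic shift of $P_3U_1\cdots P_3U_k$, where each $U_j$ is a possibly empty product of $P_1,P_2$. Since $P_3$ has rank at most one, its spectral radius is

$$
\prod_{j=1}^k\frac{1-\eta^\top U_j\pi}{1-\lambda}.
$$

Some product therefore has spectral radius less than one if and only if $\eta^\top U\pi>\lambda$ for some $U$.

The plant (5) for $P_1,P_2,P_3$ has rational data that are computable from the automaton. Its dimensions are $n=6N+3$, $m=3N+1$ and $p=N+2$. Proposition 1 now proves 1).

By part 3) of that proposition, a computable bound on $\inf\Gamma(\mathcal K)$ would bound the length of the products that need to be checked. This would decide the automaton problem, which proves 2).

For 3), enumerate the rational periodic linear controllers together with horizons $T$ that are multiples of their periods. For each pair, test whether the closed-loop transition matrix from time $0$ to time $T$ has Frobenius norm less than one for all choices of $\Sigma_t$ with diagonal entries $\pm1$. This is a finite test.

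The transition matrix is affine in each $\Sigma_t$, so success implies uniform exponential stability of the inclusion. Conversely, if the plant is incrementally stabilizable, Theorem 1 supplies a real controller that passes the test for some $T$. The test is an open condition, so a rational controller passes it too. ∎

### E. Proof of Theorem 4

Take $N=r$ and $P_i=r\,\mathbf e_i(\mathbf 1-\mathbf e_i)^\top$. Since $P_i^2=0$, the static controller $K_i$ given by (15) with $\omega\equiv i$ makes the loop contracting.

Consider a smooth contracting family. For $d=0$, each member has a unique closed-loop equilibrium, at which the closed-loop Jacobian has spectral radius less than one. By the implicit function theorem and uniqueness, this equilibrium depends continuously on $\nu$. So do the feedthrough matrix $D_\nu=\partial_y\psi_\nu$ at the equilibrium and the vector $\theta(\nu)$ obtained from it by (6).

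Theorem 2 gives an LTI controller with feedthrough $D_\nu$ that makes the inclusion uniformly exponentially stable. Lemma 2 then gives $\rho(P(\theta(\nu)))<1$.

For $i\ne j$, the principal submatrix on $\{i,j\}$ shows that

$$
\rho(P(\theta))\ge r\sqrt{\theta^i\theta^j}.
$$

The largest entry of $\theta(\nu)$ is at least $1/r$, so it cannot be attained twice. Its index is thus locally constant in $\nu$, and by connectedness it is constant on the family.

Suppose a member realizes $K_i$. Along its noise-free closed-loop trajectory from the corresponding initial state, $\psi_\nu(\xi_t,y)=K_iy$ for every $y$. Since $\xi_t$ converges to its equilibrium value, $D_\nu=K_i$ and hence $\theta(\nu)=\mathbf e_i$. The constant index must therefore be $i$, so the family realizes at most one of $K_1,\dots,K_r$. ∎
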